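# Optimal Target Populations for Comparing Several Treatments with Survival Outcomes: Minimax Rates under Low Smoothness

Claude

*Autonomous unpublished manuscript*

*Abstract:* With a modelled propensity score and homoscedastic outcomes, overlap weights select the target population on which treatments are compared most precisely. We study the same choice when the estimator is also free and neither treatment nor censoring is modelled. We assume unconfoundedness, conditionally independent censoring, strict positivity, and survival functions that are $\beta$-Hölder in $d$ covariates. For $\beta\le1$, the minimax error for comparing $J$ treatments on a common, freely chosen population has exact order
$$N^{-\min\{1/2,\ D\beta/(2\beta+(D-1)d)\}}.$$
Here $D=J$ under completely independent censoring, and $D=JK$ when covariate-dependent dropout can occur at $K-1$ known times. The result covers survival probabilities and restricted means, and the rate is attained by pseudo-observations built from matched sets of $D$ units. We also determine the exponent for $1<\beta\le2$ when the covariate density is bounded below. In these cases, if $\beta<d/2$, the optimal rate is polynomially faster than any rate possible on the overlap population, and it slows with each additional treatment or dropout time. For $\beta\le1$ and unrestricted dropout times, no population gives a polynomial gain over the combined population.

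## 1. Introduction

Comparative effectiveness studies often contrast several treatments on a censored survival outcome. Differences in survival probability or restricted mean survival time have a causal meaning without a hazard model, but they must be averaged over a target population. Crump et al. (2006) proposed choosing that population for precision. Li, Morgan and Zaslavsky (2018) and Li and Li (2019) developed the resulting overlap weights, whose tilting function is the harmonic mean of the propensity scores.

Zeng et al. (2023) combined these weights with the pseudo-observations of Andersen, Klein and Rosthøj (2003). Under a parametric propensity score model and generalized homoscedasticity, they showed that overlap weights minimize the total asymptotic variance of the pairwise comparisons among balancing weights. Cheng et al. (2022) used censoring weights instead, and Tenkorang, Duah and Nyarko (2026) let the population adapt to censoring.

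These results compare variances when root-$N$ estimation is available, and they leave three questions open. First, is the overlap population still best when all estimators compete and the assignment and censoring mechanisms are unknown? Second, what does it cost to compare all treatments on one population? A common population is what makes the estimands of Zeng et al. transitive. Goldsmith-Pinkham, Hull and Kolesár (2024) study this requirement at the level of variances. Third, can censoring be handled once, so that the rest of the problem is no harder than with complete outcomes?

In this paper we answer these questions through minimax rates, under strict positivity and with smoothness imposed only on the survival functions. For Hölder smoothness $\beta\le1$ we find the exact rate under completely independent censoring and under dropout at finitely many known times. For $1<\beta\le2$ we find its exponent, assuming a covariate density bounded below. The rate is governed by the number $D$ of risk sets that must be compared at the same covariate value. When $\beta<d/2$, the overlap population has a suboptimal rate, a common population costs a power of $N$, and each opportunity for covariate-dependent dropout costs a further power. The lower bounds hold even if an oracle picks the population after seeing the estimate and the truth.

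The closest rate results concern two treatments and uncensored outcomes. The rate $N^{-\beta/d}$ arises for a fixed population in Abadie and Imbens (2006) and Armstrong and Kolesár (2021). Robins et al. (2008) used close pairs to estimate a constant effect faster under an arbitrary covariate density, and Robins et al. (2009) developed mixture lower bounds. For $D=2$ and $\beta\le1$, our exponent is theirs with zero propensity smoothness. Aronow and Lopatto (2026) treat variance estimation under a rough design, and Hou and Li (2026) treat pointwise effects. From that literature we take two ideas: correcting a close match at a coarser scale, and using a rough density to hide local perturbations. To our knowledge, the dependence of the exponent on the numbers of treatments and dropout times is new.

## 2. Target populations with survival outcomes

### 2.1 Outcomes, causal estimands and assumptions

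We observe $N$ independent copies of $(X,Z,\widetilde T,\Delta)$. Here $X\in[0,1]^d$, $Z\in\{1,\dots,J\}$ with $J\ge2$, $\widetilde T=T\wedge C$ and $\Delta=\mathbf 1\{T\le C\}$. The event time is $T=T(Z)>0$, and $C>0$ is the censoring time. We take the horizon to be $1$ and write $S_j(t\mid x)=\Pr\{T(j)>t\mid X=x\}$ and $e_j(x)=\Pr(Z=j\mid X=x)$. For fixed $0<\eta<1/J$, $L>0$ and $\beta>0$, we assume:

- **(A1)** $T(j)$ is independent of $\mathbf 1\{Z=j\}$ given $X$, and $T$ is independent of $C$ given $(X,Z)$.
- **(A2)** $e_j(x)$, $S_j(1\mid x)$ and $\Pr(C>1\mid X=x,Z=j)$ are at least $\eta$.
- **(A3)** For every $j$ and $t\le1$, the function $S_j(t\mid\cdot)$ is $\beta$-Hölder with constant $L$.

For $\beta\le1$, (A3) means $|S_j(t\mid x)-S_j(t\mid x')|\le L\|x-x'\|_\infty^\beta$. For $\beta>1$, the partial derivatives of orders $1,\dots,\lceil\beta\rceil-1$ are bounded by $L$, and those of top order satisfy this inequality with exponent $\beta+1-\lceil\beta\rceil$. The law of $X$ is arbitrary unless stated otherwise.

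We consider three models satisfying (A1)–(A3).

- In $\mathcal P_{\rm ind}$, $C$ is independent of $(T,Z,X)$. We set $D=J$.
- In $\mathcal P_K$, there are known times $0=t_0<\dots<t_K=1$, and $C\in\{t_1,\dots,t_{K-1}\}\cup(1,\infty]$. The dropout probabilities may depend on $(X,Z)$. We set $D=JK$.
- In $\mathcal P_\infty$, censoring is subject to no further restriction.

Let $\nu(T)$ be either $\mathbf 1\{T>1\}$ or $T\wedge1$, and let $\mu_j(x)=\mathbb E\{\nu(T(j))\mid X=x\}$. All results hold for both choices. A *target population* is a probability measure $Q$ on $[0,1]^d$, with pairwise effects
$$\tau^Q_{jj'}=\int\{\mu_j(x)-\mu_{j'}(x)\}\,Q(dx).$$
Balancing weights take $dQ\propto h\,dP_X$. The combined population has $h=1$, and the overlap population has $h=(\sum_j e_j^{-1})^{-1}$.

A procedure reports estimates $\widehat\tau$ and the population $\widehat Q$ to which they refer. As in subset matching (Rosenbaum, 2012), $\widehat Q$ may depend on the data. With $\|\cdot\|$ the maximum over pairs, define
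$$R_N(\mathcal P)=\inf_{\widehat\tau,\widehat Q}\sup_{P\in\mathcal P}\mathbb E\|\widehat\tau-\tau^{\widehat Q}\|,\qquad R_N^*(\mathcal P)=\inf_{\widehat\tau}\sup_{P\in\mathcal P}\mathbb E\inf_Q\|\widehat\tau-\tau^Q\|.$$
In $R_N^*$ an oracle supplies the most favorable population, so $R_N^*\le R_N$. We bound $R_N$ above and $R_N^*$ below. The relations $\lesssim$ and $\asymp$ hold for large $N$, with constants that do not depend on $N$ or $P$.

### 2.2 Matched risk sets with pseudo-observations

Under $\mathcal P_K$ the estimator has three steps.

1. Give each unit an independent, uniformly drawn index $k\in\{1,\dots,K\}$. If $\widetilde T>t_{k-1}$, the unit receives the *label* $(Z,k)$. Otherwise it is not used. A labelled unit is fully observed on its own interval $(t_{k-1},t_k]$.
2. Divide $[0,1]^d$ into cubic cells of side $b$. In each cell, take units in index order to form as many disjoint sets as possible that contain each of the $D$ labels once. Let $M$ be the total number of sets. The *anchor* of a set is the covariate value of its member with label $(1,1)$.
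3. In set $s$ and arm $j$, find the smallest $k$ for which member $(j,k)$ has an event in its own interval. Call that event time $T^*_{sj}$, and put $T^*_{sj}=\infty$ if there is no such $k$.

Thus $K$ similar patients cover the follow-up period in turn, and $\nu(T^*_{sj})$ is a complete pseudo-observation. Passing follow-up to similar patients is familiar from risk set imputation (Hsu et al., 2006), and matching across several arms from Rassen et al. (2013). We let $\widehat Q$ be the empirical law of the anchors and set
$$\widehat\tau_{jj'}=\frac1M\sum_{s=1}^M\{\nu(T^*_{sj})-\nu(T^*_{sj'})\}.\tag{2.1}$$
If $M=0$, we report $\widehat\tau=0$ and any $\widehat Q$.

Under $\mathcal P_{\rm ind}$, we carry out steps 1 and 2 with $K=1$. In (2.1) we then use the inverse weighted pseudo-observation $\widehat\theta_i(1)$ or $\int_0^1\widehat\theta_i(t)dt$ of the matched unit, where
$$\widehat\theta_i(t)=\mathbf 1\{\widetilde T_i>t\}\,\widehat a(t),\qquad \widehat a(t)=\frac{\widehat S(t)}{\max\{\eta^2,\ N^{-1}\sum_{i'}\mathbf 1(\widetilde T_{i'}>t)\}},$$
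and $\widehat S$ is the pooled Kaplan–Meier estimator.

## 3. Theoretical properties

We first describe the error of estimator (2.1), and then show that no other estimator or population has a better rate. Proofs are in the Appendix. Define
$$\kappa_D=\min\left\{\frac12,\ \frac{(\beta\wedge1)+(D-1)\beta}{2(\beta\wedge1)+(D-1)d}\right\}.$$
If $\beta<d/2$, then $\kappa_D$ decreases strictly to $\beta/d$ as $D$ grows.

For $\beta\le1$, the exponent comes from a short calculation. Matching within cells leaves a bias of order $b^\beta$. When cells are sparse, the number of matched sets is at least of order $N(Nb^d)^{D-1}$. Equating squared bias and variance gives $\kappa_D$.

**Theorem 1.** *Let $0<\beta\le1$ and $b=1/\lceil N^{D/\{2\beta+(D-1)d\}}\rceil$.*

*(a) Under $\mathcal P_K$, condition on the covariates and labels, and suppose $M\ge1$. For every $z>0$, with probability at least $1-2Je^{-2z^2}$,*
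$$\|\widehat\tau-\tau^{\widehat Q}\|\le4KLb^\beta/\eta+2zM^{-1/2}.$$

*(b) Uniformly over $\mathcal P_K$, and over $\mathcal P_{\rm ind}$, we have $\mathbb E\|\widehat\tau-\tau^{\widehat Q}\|\lesssim N^{-\kappa_D}$.*

*(c) Suppose $\beta<d/2$, and fix $P\in\mathcal P_K$ with a bounded covariate density $f$. Then $\widehat Q$ converges weakly in probability to the law with density proportional to*
$$\prod_{j=1}^J\prod_{k=1}^K f(x)\Pr(Z=j,\ \widetilde T>t_{k-1}\mid X=x).$$

Part (a) gives simultaneous finite-sample confidence intervals when $\beta$, $L$ and $\eta$ are specified. Part (c) identifies the selected population as the product of the risk set densities. With two arms and no censoring, it is the overlap population multiplied by $f$. With more arms, the product of the propensity scores replaces their harmonic mean.

Our main result is that requiring $D$ patients in one cell loses nothing in rate.

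**Theorem 2.** *Let $\mathcal P=\mathcal P_{\rm ind}$ with $D=J$, or $\mathcal P=\mathcal P_K$ with $D=JK$.*

*(a) If $0<\beta\le1$, then $R_N^*(\mathcal P)\asymp R_N(\mathcal P)\asymp N^{-\kappa_D}$.*

*(b) Let $\beta>1$, and restrict $\mathcal P$ to laws with covariate density at least $\eta$. Then $R_N(\mathcal P)\lesssim N^{-\kappa_D}$. If $\beta\le2$, then also $R_N^*(\mathcal P)\gtrsim N^{-\kappa_D-\epsilon}$ for every $\epsilon>0$.*

The lower bound uses two families of laws. In each family, one contrast of the $J$ treatments is nearly constant in $x$, so all populations agree on it. The constant differs between the families. We arrange that a group of nearby patients lacking some risk set has the same average likelihood contribution in both families, because the difference can be attributed to the absent risk set. Only groups representing all $D$ risk sets carry information.

The next result gives the comparison with the usual populations and with unrestricted dropout.

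**Theorem 3.** *Let $0<\beta<d/2$ and $\epsilon>0$.*

*(a) Let $Q$ be the overlap population or the combined population. Every estimator satisfies $\sup_P\mathbb E\|\widehat\tau-\tau^Q\|\gtrsim N^{-\beta/d-\epsilon}$. This holds even over laws satisfying (A1)–(A3) that have no censoring, have covariate density at least $\eta$, and all share the same known $Q$.*

*(b) We have $R_N^*(\mathcal P_\infty)\gtrsim N^{-\beta/d-\epsilon}$. If $\beta\le1$, the effects on the combined population can be estimated with expected error $\lesssim N^{-\beta/d}(\log N)^6$, uniformly over $\mathcal P_\infty$.*

**Remark 1.** Since $\kappa_D>\beta/d$, the overlap population is polynomially suboptimal in the models of Theorem 2 for every $\beta<d/2$. This does not conflict with Zeng et al. (2023), whose parametric propensity model restores the root-$N$ rate.

**Remark 2.** Applying (2.1) separately to each pair of arms gives the exponent $\kappa_{2K}$, or $\kappa_2$ under independent censoring. In the sharp cases of Theorem 2 with $J\ge3$ and $\beta<d/2$, this exceeds the best exponent for a common population. Estimates that accurate cannot always be interpreted on one population.

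**Remark 3.** In the same cases, completely independent censoring leaves the uncensored exponent unchanged. One covariate-dependent dropout time has the same effect on the exponent as doubling the number of treatments.

The effect of a third treatment persists when the assignment mechanism has some smoothness. The following general lower bound shows this, and also supplies the lower bound in Theorem 2(a).

**Proposition 1.** *Let $\beta>0$, $\alpha\ge0$ and $m\in\{2,\dots,D\}$ satisfy $(m-1)\alpha<\beta$, and put $s=\beta+(m-1)\alpha$. Restrict $\mathcal P_{\rm ind}$ or $\mathcal P_K$ to covariate densities at least $\eta$. If $\alpha>0$, also require the density, the propensity scores and the conditional censoring survival functions to be $\alpha$-Hölder in $x$ with constant $L$. Then*
$$R_N^*\gtrsim N^{-\min\{1/2,\ ms/(2s+(m-1)d)\}}.$$

**Remark 4.** Taking $\alpha=0$ shows that no population allows root-$N$ estimation when $\beta<d/2$. Now let $0<\alpha,\beta\le1$ and $\alpha+\beta<d/2$. With two arms and no censoring, close pairs attain the exponent $2(\alpha+\beta)/\{2(\alpha+\beta)+d\}$ (Appendix A.6). By Proposition 1 with $m=3$, three arms are strictly harder whenever $d(\beta-2\alpha)>2(\alpha+\beta)(2\alpha+\beta)$.

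## 4. Illustration

Table 1 evaluates the theorems for Lipschitz survival functions and eight covariates. The entries are worst-case orders, with constants omitted.

**Table 1.** Sample size needed for error $r$ when $\beta=1$ and $d=8$.

| Treatments | Censoring | Population | Sample size |
|---|---|---|---|
| 2 | independent | best | $r^{-5}$ |
| 3 | independent | best common | $r^{-6}$ |
| 3 | covariate-dependent, one dropout time | best common | $r^{-7}$ |
| any | covariate-dependent, at any time | best common | $r^{-8+o(1)}$ |
| any | none | overlap | at least $r^{-8+o(1)}$ |

## 5. Discussion

Without models for treatment and censoring, the choice of target population can change the rate of convergence. In the settings of Theorem 2, the size of the gain depends on the number of risk sets that must be represented together. Adding an arm, or a time at which patients may selectively leave, can therefore cost more than a variance calculation suggests.

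Three limitations remain. For $2<\beta<d/2$ and finite $D$, our upper and lower exponents do not match. For $\alpha>0$, we do not claim that Proposition 1 is sharp. Finally, the estimator uses the value of $\beta$ and discards many patients. Adaptive versions with better constants would be needed for routine use.

## Appendix: Proofs

We write $c$ and $\Gamma$ for small and large positive constants, which may change from line to line.

We use two standard consequences of the martingale representation of the Kaplan–Meier estimator (Fleming and Harrington, 1991, Section 3.2). Suppose the event times are i.i.d. with $S(t)\ge\eta$ and are independent of the censoring times. If $Y(t)$ is the number at risk, then
$$|\mathbb E\widehat S(t)-S(t)|\le\Pr\{Y(t)=0\},\qquad \mathbb E\{\widehat S(t)-S(t)\}^2\lesssim\mathbb E\{1+Y(t)\}^{-1}.\tag{A.1}$$

### A.1 Proof of Theorem 1

*(a)* Condition on the covariates and labels. The matched sets are independent. Let $X_{(1)},\dots,X_{(K)}$ be the covariates of the arm-$j$ members of a set. By (A1), for $t\in(t_{k-1},t_k]$,
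$$\Pr(T^*_{sj}>t)=\prod_{k'=1}^k\frac{S_j(t\wedge t_{k'}\mid X_{(k')})}{S_j(t_{k'-1}\mid X_{(k')})}.\tag{A.2}$$
Each factor lies in $[0,1]$ and changes by at most $2Lb^\beta/\eta$ when its covariate is replaced by the anchor $x$. After these replacements, the product telescopes to $S_j(t\mid x)$. Hence $|\mathbb E\nu(T^*_{sj})-\mu_j(x)|\le2KLb^\beta/\eta$. Hoeffding's inequality and a union bound over $j$ give (a).

*(b)* Given $X$, each label has probability at least $\eta^3/K$. Split the units into $D$ groups of size $\lfloor N/D\rfloor$, and count only the $l$th label in group $l$. In a cell of probability $p$, the number of sets then dominates the minimum of $D$ independent binomials with a common mean $u\asymp Np$. This minimum has expectation at least $(1-e^{-u})^D$. It also has expectation at least $2^{-D}\lfloor u\rfloor$, because a binomial median is at least $\lfloor u\rfloor$. The cell therefore contributes at least $c\min\{Np,(Np)^D\}$ to $\mathbb EM$.

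Either the cells with $Np\ge1$ or the remaining cells have total probability at least $1/2$. Using Jensen's inequality in the second case gives
$$\mathbb EM\gtrsim N\min\{1,(Nb^d)^{D-1}\}.\tag{A.3}$$
Deleting a unit reduces $M$ by at most one, and only if that unit is matched. The Efron–Stein inequality gives $\operatorname{var}M\le D\,\mathbb EM$. By Chebyshev's inequality, $\mathbb E\min(1,M^{-1/2})\lesssim(\mathbb EM)^{-1/2}$. The risk under $\mathcal P_K$ is thus $\lesssim b^\beta+(\mathbb EM)^{-1/2}\lesssim N^{-\kappa_D}$.

Under $\mathcal P_{\rm ind}$, let $a(t)=1/\Pr(C>t)$. The variable $a(t)\mathbf 1\{\widetilde T>t\}$ is bounded and has conditional mean $S_j(t\mid X)$ in arm $j$, so the same argument applies to it. By (A.1), $\mathbb E|\widehat a(t)-a(t)|\lesssim N^{-1/2}$ uniformly in $t\le1$. Integrating over $t$ handles the restricted mean.

*(c)* Write $B_l$ for the factors in the stated product, and $\bar B_l$ for their cell averages. A unit falls in a given cell with label $l$ with probability $p_l=b^d\bar B_l/K$. The expected number of sets there is at most $N^D\prod_lp_l$. It is at least the probability that each label occurs exactly once. Since $Nb^d\to0$, this probability is $\{1-o(1)\}N^D\prod_lp_l$, uniformly over cells.

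The count in a union $A$ of cells therefore has mean
$$\{1+o(1)\}(N/K)^Db^{d(D-1)}\int_A\prod_l\bar B_l,$$
and variance at most $D$ times its mean. The prefactor diverges, and $\prod_l\bar B_l\to\prod_lB_l$ in $L^1$. Approximating rectangles by unions of cells proves (c). ∎

### A.2 A submodel and a comparison lemma

All lower bounds use the following submodel of $\mathcal P_K$. For $K=1$ it has no censoring, so it also lies in $\mathcal P_{\rm ind}$. Number the labels $l=(j,k)$ from $1$ to $D$, and fix $p<1$ with $p^K>\eta$. For functions $V_l,Y_l$ close to one, put
$$B_{jk}(x)=J^{-1}p^{2(k-1)}V_{jk}(x),\qquad A_{jk}(x)=pY_{jk}(x)B_{jk}(x).$$
Define an intensity $I$ on observations in arm $j$ at $x$ as follows:

- $B_{jk}-A_{jk}$ for an event at the midpoint of interval $k$;
- $A_{jk}-B_{j,k+1}$ for censoring at $t_k$, where $k<K$;
- $A_{jK}$ for an uncensored event at time $2$.

Once normalized, $I$ is the observed law of a model satisfying (A1). Its covariate density is proportional to $\sum_jB_{j1}$, and $e_j\propto B_{j1}$. The conditional probability of surviving interval $k$ is $pY_{jk}$, and that of remaining in follow-up at $t_k$ is $B_{j,k+1}/A_{jk}$.

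Let $\mathcal U=(-2,2)^d$, and call the sets $b(\mathbf z+\mathcal U)$, $\mathbf z\in\mathbb Z^d$, *patches*. A collection of functions $(v_l,y_l)_{l\le D}$ on $\mathcal U$ is *admissible* if $|v_l-1|\le\gamma_0$, and $y_l-1$ is supported in $[-1,1]^d$ with $C^\beta$ norm at most $\gamma_0b^\beta$. Extend these functions by one outside $\mathcal U$. Given an admissible collection for each patch, set
$$V_l(x)=\prod_{\mathbf z}v_l^{\mathbf z}(x/b-\mathbf z),\qquad Y_l(x)=\prod_{\mathbf z}y_l^{\mathbf z}(x/b-\mathbf z).$$
Each point lies in at most $4^d$ patches. For a small constant $\gamma_0$, therefore, (A2) and (A3) hold and the covariate density is at least $\eta$. Moreover, $c\le I\le\Gamma$, and $I$ has total mass at least $3/4$.

For either choice of $\nu$, $\mu_j$ is a smooth function of $(\log Y_{jk})_k$ with positive partial derivatives. Consequently there are constants $a_l\neq0$ such that
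$$\sum_{j\ge2}\{\mu_1(x)-\mu_j(x)\}=\sum_la_l\log Y_l(x)+O(b^{2\beta}).\tag{A.4}$$

A *configuration* of size $n$ is a list $\mathbf c=(x_i,l_i,\iota_i)_{i\le n}$ with $x_i\in\mathcal U$ and $\iota_i\in\{0,1\}$. Put
$$F(\mathbf c)=\prod_{i=1}^nv_{l_i}(x_i)\,y_{l_i}(x_i)^{\iota_i}.$$
For priors $\pi_0,\pi_1$ on admissible collections, let $\Delta_n$ be the largest $L^2(\mathcal U^n)$ norm of $\mathbb E_{\pi_1}F-\mathbb E_{\pi_0}F$ over choices of $(l_i,\iota_i)$.

**Lemma 1.** *Suppose $Nb^d\le1$. On a given set of patches, draw the functions independently from $\pi_0$, or independently from $\pi_1$. Set them to one on all other patches. The two resulting mixture laws of $N$ observations have total variation distance at most*
$$\Gamma\Big\{b^{-d}\sum_{n\ge1}\frac{(\Gamma Nb^d)^n}{n!}\Delta_n^2\Big\}^{1/2}+o(1).$$

*Proof.* A Poisson process with intensity $2NI$ has at least $N$ points with probability $1-o(1)$. A random selection of $N$ of them is then an i.i.d. sample. It suffices to compare the Poisson mixtures.

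Patches whose indices agree modulo $4$ are disjoint. Change the prior on one of these $4^d$ classes at a time, conditioning on the functions in the other classes. The processes in the patches being changed are independent, and the process outside them is unaffected.

In one patch, the mixture density of $n$ observations, relative to $(2N)^n\,do_1\cdots do_n/n!$, is
$$\mathbb E\Big\{e^{-2N\int I}\prod_{i\le n}I(o_i)\Big\}=\sum_{k\ge0}\frac{(-2N)^k}{k!}\int\mathbb E\prod_{i\le n+k}I(o_i)\,do_{n+1}\cdots do_{n+k}.$$
The left side is at least $c^{n+1}$. Each product on the right is a combination of at most $2^{n+k}$ terms $F(\mathbf c)$, with fixed coefficients bounded by $\Gamma^{n+k}$. In patch coordinates, the difference of the two densities thus has $L^2$ norm at most $\Gamma^n\sum_k(\Gamma Nb^d)^k\Delta_{n+k}/k!$.

By the Cauchy–Schwarz inequality, the chi-square divergence in the patch is at most
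$$\Gamma\sum_{n,k}\frac{(\Gamma Nb^d)^{n+k}}{n!\,k!}\Delta_{n+k}^2=\Gamma\sum_n\frac{(2\Gamma Nb^d)^n}{n!}\Delta_n^2.$$
This also bounds the Kullback–Leibler divergence. Sum over the $O(b^{-d})$ patches and apply Pinsker's inequality. ∎

We use the lemma as follows. Suppose the distance is at most $1/2$, and the values of (A.4) under the two priors lie, for all $x$, in two intervals separated by a gap $r$. Then $\sum_{j\ge2}\tau^Q_{1j}$ lies in the corresponding interval for every $Q$. Thresholding $\sum_{j\ge2}\widehat\tau_{1j}$ at the midpoint gives a test that errs with probability at least $1/4$ under one of the priors. Hence $R_N^*\gtrsim r$.

Below, $\psi\ge0$ is a fixed smooth function supported in $[-1,1]^d$ with $\sum_{\mathbf z}\psi(x-\mathbf z)=1$.

### A.3 Proofs of Proposition 1 and Theorem 2(a)

Comparing the constant choices $Y_1=1$ and $Y_1=1+cN^{-1/2}$ gives $R_N^*\gtrsim N^{-1/2}$. We may therefore assume $s<d/2$. Take $b=N^{-m/\{2s+(m-1)d\}}$, so that $Nb^d\le1$.

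Let $\phi$ be smooth and compactly supported in $\mathcal U$, with $0\le\phi\le1$ and $\phi=1$ on $[-1,1]^d$. For a small constant $\gamma$ and $\rho=\gamma b^\alpha$, put
$$v_l=1+\rho\,\phi\,\zeta_l,\qquad y_l=1+\gamma b^\beta\psi\,\xi_l/a_l.$$
For bounded $\zeta$ and $\xi$ and small $\gamma$, these functions are admissible. They also give the $\alpha$-Hölder conditions, since $\alpha<\beta$. We construct priors with $\sum_l\xi_l=0$ under $\pi_0$ and $\sum_l\xi_l=\delta:=c\rho^{m-1}$ under $\pi_1$. The method is a multivariate form of moment matching (Lepski, Nemirovski and Spokoiny, 1999).

*Splitting by the absent label.* Let $\sigma$ be the uniform law of $\zeta$ on $[-1,1]^D$, and put $u_l=1+\rho\zeta_l$. The monomials in $u$ of degree less than $m$ form a basis of the polynomials in $\zeta$ of degree less than $m$. Since $m\le D$, each of these monomials omits some variable. Define a linear functional $\Lambda_l$ on this space by giving a monomial its $\sigma$-integral if $l$ is its first omitted variable, and zero otherwise.

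The functional $\Lambda_l$ annihilates multiples of $u_l$, and $\sum_l\Lambda_l$ is integration against $\sigma$. Also $|\Lambda_l(\zeta^{\mathbf k})|\le\Gamma\rho^{-|\mathbf k|}$ for each multi-index with $|\mathbf k|<m$. Let $q_l$ be the polynomial of degree less than $m$ that represents $\Lambda_l$ in $L^2(\sigma)$. Then
$$\sum_lq_l=1,\qquad\|q_l\|_\infty\le\Gamma\rho^{-(m-1)},\qquad\Big|\int(\rho\zeta)^{\mathbf k}q_l\,d\sigma\Big|\le\Gamma\ \text{ for all }\mathbf k.\tag{A.5}$$
For $|\mathbf k|\ge m$, the last bound follows from the second.

*The priors.* Under $\lambda_0$, let $\xi_2,\dots,\xi_D$ be independent and uniform on $[-1,1]$, and let $\xi_1=-\sum_{l\ge2}\xi_l$. Let $\lambda_l$ be the translate of $\lambda_0$ by $\delta$ in coordinate $l$. The laws $\lambda_1,\dots,\lambda_D$ all lie on the hyperplane $\sum_l\xi_l=\delta$. In its coordinates $(\xi_2,\dots,\xi_D)$, their moments of degree less than $m$ differ by $O(\delta)$.

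Hence there are polynomials $r_l$, bounded by $\Gamma\delta$ on the support of $\lambda_1$, such that $(1+r_l)\lambda_1$ and $\lambda_l$ have the same moments of degree less than $m$. In particular $\int r_l\,d\lambda_1=0$. Define
$$\pi_0=\sigma\otimes\lambda_0,\qquad\pi_1=\Big\{1+\sum_lq_l(\zeta)r_l(\xi)\Big\}\,\sigma\otimes\lambda_1.$$
By (A.5), $\pi_1$ is a probability measure if the constant in $\delta$ is small.

*Comparison.* Write $F=F_1(\zeta)F_2(\xi)$, separating the factors $v$ from the factors $y$. Since $\sum_lq_l=1$,
$$\mathbb E_{\pi_1}F-\mathbb E_{\pi_0}F=\sum_l\Big(\int F_1q_l\,d\sigma\Big)\Big\{\int F_2(1+r_l)\,d\lambda_1-\int F_2\,d\lambda_0\Big\}.$$
Suppose $n<m$. If $F_2$ does not involve $\xi_l$, the term in braces equals $\int F_2\,d(\lambda_l-\lambda_0)=0$. If it does, some point with label $l$ has $\psi(x_i)\neq0$, and so $\phi(x_i)=1$. Then $u_l$ divides $F_1$, and the first factor vanishes. Thus $\Delta_n=0$ for $n<m$.

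For any $n$, the first factor is at most $\Gamma2^n$ in absolute value, by (A.5). The gradient of $F_2$ is bounded by $\Gamma^n\gamma b^\beta$. Since $r_l$ has mean zero, the term in braces is bounded by $\Gamma^n\gamma b^\beta\delta$. Hence $\Delta_n\le\Gamma^n\gamma b^s$, with $\Gamma$ independent of $\gamma$.

Lemma 1 now bounds the distance by
$$\Gamma\gamma\{N^mb^{(m-1)d+2s}\}^{1/2}+o(1)=\Gamma\gamma+o(1),$$
which is below $1/2$ for small $\gamma$. The contrast (A.4) is $O(b^{2\beta})$ under $\pi_0$ and $\gamma b^\beta\delta+O(b^{2\beta})$ under $\pi_1$. Since $s<2\beta$, the gap is of order $b^s$. This proves Proposition 1.

Taking $\alpha=0$ and $m=D$, together with Theorem 1(b), proves Theorem 2(a). ∎

### A.4 Proof of Theorem 2(b)

**Upper bound.** Use coarse cubes of side $H=1/\lceil N^{1/d}\rceil$, each divided into cells of side $b=H/\lceil N^{\kappa_D-\beta/d}\rceil$. Fix a set of interior points of the unit cube that is unisolvent for polynomials of degree $\lceil\beta\rceil-1$. Take neighborhoods of these points so small that any choice of one point from each has uniformly bounded Lagrange polynomials. Rescale these neighborhoods to each coarse cube.

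Call a coarse cube *usable* if every neighborhood contains all $D$ labels and some cell contains all $D$ labels. In each usable cube, choose one matched set from such a cell, with anchor $x$. For each label, choose one unit from each neighborhood, and let $\ell_a$ be the resulting Lagrange polynomials. Let $W_a(t)$ indicate that unit $a$ has no event by time $t$, for $t$ in its own interval. If $i$ is the matched unit with this label, form
$$W_i(t)+\sum_a\{\ell_a(x)-\ell_a(X_i)\}W_a(t).$$

This quantity is bounded. The corresponding ratio in (A.2) has bounded $C^\beta$ norm, so its interpolation error has gradient $O(H^{\beta-1})$. The quantity therefore estimates that ratio at $x$ with conditional bias $O(bH^{\beta-1})$. Different labels use different units. Multiplying as in (A.2) thus gives a bounded estimate of $S_j(t\mid x)$ with bias of the same order. Average over usable cubes, and let $\widehat Q$ be the empirical law of their anchors. Under $\mathcal P_{\rm ind}$, use $W_a=\widehat\theta_a$ and argue as in A.1.

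Each label has subdensity bounded below. Except with probability $e^{-cN}$, the labelled sample can therefore be coupled to contain $D$ independent homogeneous Poisson processes of rate $cN$. For these processes, the neighborhood condition in a cube has probability at least $c$, and the cell condition has probability at least $c(b/H)^{d(D-1)}$. Both events are increasing, so they are positively correlated by Harris's inequality.

The number of usable cubes consequently dominates a binomial with mean $cN(b/H)^{d(D-1)}\gtrsim N^{2\kappa_D}$. Since $bH^{\beta-1}\le N^{-\kappa_D}$, the risk is $\lesssim N^{-\kappa_D}$.

**Lower bound.** Let $1<\beta\le2$. By the parametric bound in A.3, we may assume $\beta<d/2$. We now have to hide the change even from most configurations that contain all labels.

Say that $w(x;x_1,\dots,x_n)$ has *cost* at most $A$ if it is an integral of products $g(x)\prod_if_i(x_i)$ against a signed measure of total variation at most $A$. Here the functions are real, $|f_i|\le1$, and $g$ is supported in $[-1,1]^d$ with $C^\beta$ norm at most one.

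**Lemma 2.** *Fix labels $l_1,\dots,l_n$ and $R\ge2$. There are functions $w_1,\dots,w_D$ of cost $\lesssim R(\log R)^{\Gamma}$, and a function $\omega:\mathcal U^n\to[0,1]$, such that*
$$\sum_lw_l=\omega(x_1,\dots,x_n)\psi(x),\qquad w_{l_i}(x_i;x_1,\dots,x_n)=0\quad(i\le n).$$
*Moreover, $\omega=1$ outside a set of volume $\lesssim(R^{-d}\log R)^{D-1}$.*

*Proof.* We use the following consequence of Fourier inversion. Multiply $\psi(x)$ by boundedly many factors $G\{(x_i-x_{i'})/r\}$, at any scales, and $G\{(x-x_i)/r\}$, at scales $r\ge s$, where $s\le1$. If the functions $G$ come from a fixed finite subset of $C_c^\infty$, the product has cost $\lesssim s^{-\beta}$. Indeed, exponentials of differences factorize, and $\psi(x)e^{\mathrm ik\cdot x}$ has $C^\beta$ norm $\lesssim(1+|k|)^\beta$.

Let $\chi$ be smooth, radial and nonincreasing, equal to one for $|x|\le1/2$ and zero for $|x|\ge1$. For each pair of points, use the partition of unity in $u=x_i-x_{i'}$ given by $\chi(Ru)$ and $\chi(u/r)-\chi(2u/r)$, for $r=2/R,4/R,\dots$. Multiplying over pairs gives a partition of unity on $\mathcal U^n$ with $\lesssim(\log R)^{\Gamma}$ nonzero *pieces*.

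On a piece, each pair has a scale $r_{ii'}\ge1/R$ with $|x_i-x_{i'}|\le r_{ii'}$. We also have $|x_i-x_{i'}|\ge r_{ii'}/4$ unless $r_{ii'}=1/R$. Put $r_{ii}=0$ and $s_0=R^{-1/\beta}$. Fix a piece and an index $i$. We seek a radius $s\in[s_0,1]$ and a vector $w^{(i)}(x)$ whose coordinates sum to one.

*Case 1.* Some label $l$ has $r_{ii'}\ge4s_0$ at all its points, or has no points. Take $s=s_0$, and let $w^{(i)}$ be the $l$th unit vector.

Otherwise, let $a(l)$ be a point of label $l$ minimizing $r_{i,a(l)}$. Then $a(l_i)=i$ and $r_{i,a(l)}<4s_0$. Let $s_l$ be the minimum of $1$ and the numbers $r_{ii'}/4$ over the other points of label $l$.

*Case 2.* Two labels $l\neq l'$ satisfy $rs^{\beta-1}\ge32/R$, where $r=r_{a(l)a(l')}$ and $s=s_l\wedge s_{l'}$. Then $1/R<r\le32s_0$, which forces $s\ge s_0$. Use this radius, and put
$$w^{(i)}_l(x)=\frac{(x-x_{a(l)})\cdot(x_{a(l')}-x_{a(l)})}{|x_{a(l')}-x_{a(l)}|^2},\qquad w^{(i)}_{l'}=1-w^{(i)}_l,$$
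with all other coordinates zero.

In either case let $\chi_i(x)=\chi\{(x-x_i)/s\}$. By construction, $\chi_i(x_k)w^{(i)}_{l_k}(x_k)=0$ for every $k$.

Call a piece *good* if every index falls in one of the two cases. On a good piece, order the indices by decreasing radius and form
$$\psi(x)\Big\{\sum_i\chi_iw^{(i)}\prod_{i'<i}(1-\chi_{i'})+(1,0,\dots,0)\prod_i(1-\chi_i)\Big\}.$$
Its coordinates sum to $\psi$, and coordinate $l_k$ vanishes at $x_k$. Multiply by the piece, and sum over good pieces to define $w$. Let $\omega$ be the sum of the good pieces.

In Case 2, write $x-x_{a(l)}=(x-x_i)+(x_i-x_{a(l)})$. Both terms have length at most $4s$ on the relevant support. The Fourier bound gives cost $\lesssim(1+s/r)s^{-\beta}\lesssim R$ for the $i$th term, since the earlier cutoffs have radius at least $s$. All other terms have cost $\lesssim s_0^{-\beta}=R$. This proves the cost bound.

On a bad piece, both cases fail for some $i$. Let $l^*$ maximize $s_l$. Since $\beta\le2$, we have $s_l\le s_l^{\beta-1}$. For every $l\ne l^*$, therefore, either
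$$|x_{a(l)}-x_{a(l^*)}|\le\Gamma/R\quad\text{or}\quad|x_{a(l)}-x_{a(l^*)}|\,|x_{a'(l)}-x_i|\le\Gamma/R,$$
where $a'(l)$ is a second point of label $l$. These differences are edges of a tree, so they can serve as separate integration variables. Each of the $D-1$ conditions has volume $\lesssim R^{-d}\log R$. A union over the finitely many choices of indices completes the proof. ∎

Fix a small $\epsilon>0$ and an integer $m>(1+\epsilon)/\epsilon$. Put
$$b=N^{-(1+\epsilon)/d},\qquad R=N^{\kappa_D-\beta/d},\qquad\theta=b^\beta R^{-1}N^{-\epsilon}.$$
A *layer* is a collection with $|v_l-1|\le\gamma$ and $y_l=1+b^\beta g_l/a_l$. Here $\sum_lg_l=0$, and each $g_l$ is supported in $[-1,1]^d$ with $C^\beta$ norm at most $\gamma$. The constant $\gamma$ is a small multiple of $\gamma_0/m$.

*A signed measure on layers.* Given Lemma 2, put $G_l=-w_l$ for $l\ge2$ and $G_1=\sum_{l\ge2}w_l$. Then
$$G_{l_i}(x_i)=\omega\,\psi(x_i)\mathbf 1\{l_i=1\}.$$
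The vector $G$ is an integral of products $g(x)\prod_kf_k(x_k)$ in which $g$ is a vector with coordinates summing to zero.

For one such product, regard $f_k$ as a function of position and label that vanishes except at label $l_k$. Substitute
$$v=h_0+\sum_{k=1}^nh_kf_k,\qquad y_l=1+h\,b^\beta g_l/a_l.$$
For any configuration of size less than $m$, $F$ is then a polynomial in $(h_0,\dots,h_n,h)$ of degree less than $m$ in each variable. Its coefficient of $h_0^0h_1\cdots h_nh$ vanishes unless the size is $n$. For size $n$, it equals $b^\beta\sum_i\iota_ig_{l_i}(x_i)/a_{l_i}$ times the sum of $\prod_kf_k$ over all orderings of the points.

By Lagrange interpolation, this coefficient is a fixed linear combination of values of $F$ on a grid near $(1,0,\dots,0)$. We take the grid close enough to that point that each grid point is a layer. Now integrate over the representation of $G$, multiply by $\theta/(b^\beta n!)$, and sum over label lists and $1\le n<m$. We obtain a signed measure $\Pi$ on layers with
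$$\|\Pi\|\lesssim\theta b^{-\beta}R(\log R)^{\Gamma}\lesssim N^{-\epsilon/2}$$
and, for all configurations of size less than $m$,
$$\int F(\mathbf c)\,d\Pi=\bar\omega(\mathbf c)\,\frac{\theta}{a_1}\sum_{i:l_i=1}\iota_i\psi(x_i).\tag{A.6}$$
Here $\bar\omega$ is the average of $\omega$ over orderings. The empty configuration shows that $\Pi$ has total mass zero.

*The priors.* Write $\Pi=\Pi^+-\Pi^-$. For $\pi_0$, multiply together the layers of a Poisson process with intensity $\Pi^+$. For $\pi_1$, do the same with $\Pi^-$, and also multiply $y_1$ by $\exp(\theta\psi/a_1)$. The Poisson product formula and (A.6) give
$$\log\frac{\mathbb E_{\pi_1}F}{\mathbb E_{\pi_0}F}=(1-\bar\omega)\frac{\theta}{a_1}\sum_{i:l_i=1}\iota_i\psi(x_i)\qquad(n<m).$$
Finally, condition both priors on having at most $m$ layers. This makes them admissible for large $N$, and changes these expectations by $O(\|\Pi\|^m)$. Therefore
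$$\Delta_n^2\lesssim\theta^2(R^{-d}\log R)^{D-1}+N^{-\epsilon m}\quad(n<m),\qquad\Delta_n\le\Gamma^n\quad(n\ge m).$$

The definition of $\kappa_D$ gives $N^{1-2\kappa_D}R^{-d(D-1)}=1$. Also $\theta\le N^{-\kappa_D-\epsilon}$ and $Nb^d=N^{-\epsilon}$. The expression in braces in Lemma 1 is thus
$$\lesssim N^{-\epsilon}(\log N)^{D-1}+N^{1+\epsilon-\epsilon m}\to0.$$

The contrast (A.4) is $O(b^{2\beta})$ under $\pi_0$ and $\theta+O(b^{2\beta})$ under $\pi_1$. Since $\kappa_D<2\beta/d$, we have $b^{2\beta}=o(\theta)$ for small $\epsilon$. Hence $R_N^*\gtrsim\theta\ge N^{-\kappa_D-2\epsilon}$, and $\epsilon$ is arbitrary. ∎

### A.5 Proof of Theorem 3

*(a)* Take $K=1$, and use only the patches with $\mathbf z\in4\mathbb Z^d$, which tile space up to a null set. In each patch, draw $u$ uniformly from a small interval around $1$. With $j\ge2$, set
$$v_1=u,\quad v_j=\frac{J-u}{J-1}\qquad\text{or}\qquad v_1=\frac{1+(J-1)u}{J},\quad v_j=\frac{v_1}{u}.$$
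In the first case $\sum_jv_j=J$, so the combined population is uniform. In the second case $\sum_jv_j^{-1}=J$, so the overlap population is uniform.

Fix $m>(1+\epsilon)/\epsilon$. Let $\mathcal V$ be the span of the products of fewer than $m$ of the $v_j$, repetitions allowed, that include $v_1$. These rational functions all vanish at the root of $v_1$, so $1\notin\mathcal V$. Rescaling the residual of the projection of $1$ on $\mathcal V$ gives a function $q\perp\mathcal V$ with $|q|\le1$ and $\mathbb Eq(u)>0$.

Put $y_1=1+\gamma b^\beta\psi\xi$ and $y_j=1$ for $j\ge2$. Here $\xi\in\{-1,1\}$ has conditional mean $q(u)$ under $\pi_1$ and $-q(u)$ under $\pi_0$. Every term of $F$ that is odd in $\xi$ contains $v_1$, so $\Delta_n=0$ for $n<m$. Otherwise $\Delta_n\le\Gamma^n$. With $b=N^{-(1+\epsilon)/d}$, Lemma 1 shows that the distance tends to zero.

Under the two priors, $\tau^Q_{12}$ has opposite means of order $b^\beta$ and standard deviation $O(b^{\beta+d/2})$. Testing its sign gives a lower bound of order $b^\beta\ge N^{-\beta/d-\epsilon}$.

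*(b)* We have $\mathcal P_K\subset\mathcal P_\infty$ for every $K$. The lower bound follows from Proposition 1 with $\alpha=0$, $m=JK$ and $K$ large.

For the upper bound, let $m=\lceil(\log N)^2\rceil$. Order the units along a $1/d$-Hölder space-filling curve, and cut the list into blocks of between $m$ and $2m$ units. The block diameters $r_s$ satisfy $\sum_sr_s^d\lesssim1$. By Jensen's inequality, the size-weighted mean of $r_s^\beta$ is $\lesssim(m/N)^{\beta/d}$. Average the arm-specific Kaplan–Meier estimates over blocks, weighting by block size. An empty arm is given the estimate one.

Condition on the covariates, treatments and censoring times. As a function of one event time, $\widehat S(t)$ takes values in $[0,1]$ and is constant on each of $O(m)$ intervals or points. One of these intervals is $(t,\infty)$. By (A3), replacing that event time's law with the law at a fixed covariate value of the block changes $\mathbb E\widehat S(t)$ by $O(mr_s^\beta)$.

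After all replacements, (A.1) applies. Averaging over treatments and censoring times, the probability of an empty risk set is at most $(1-\eta^3)^m$. Blocks are independent given the covariates. The total error, including that from replacing the empirical covariate law by $P_X$, is therefore
$$\lesssim m^2(m/N)^{\beta/d}+(1-\eta^3)^m+(m/N)^{1/2}\lesssim N^{-\beta/d}(\log N)^6.\qquad∎$$

### A.6 The two-arm bound in Remark 4

This is the close-pair argument of Robins et al. (2008). Label the units by fair coins, pair them within cells as in Section 2.2, and retain the pairs whose treatments differ. Given its covariates, each pair is retained with probability at least $2\eta^2$.

In a retained pair with covariates $x,x'$, the first unit is in arm $1$ with probability $1/2+O(b^\alpha)$. The expected outcome difference is therefore the average of $\mu_1-\mu_2$ at $x$ and $x'$, plus $O(b^{\alpha+\beta})$. Let $\widehat Q$ be the empirical law of the retained units. By (A.3) and the variance bound following it, the risk is $\lesssim b^{\alpha+\beta}+(N^2b^d)^{-1/2}$ when $Nb^d\le1$. Taking $b\asymp N^{-2/\{2(\alpha+\beta)+d\}}$ gives the stated exponent. ∎
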